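# The Price of Replanning in Episodic Bayesian Distributionally Robust Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Bayesian distributionally robust control rebuilds an ambiguity set after each observation and applies the new robust policy for one step. Ma, Chen, Xu and Zhou showed that the robust value is a posterior-credible bound on the cost of keeping the current policy forever, with no adjustment for the horizon. We determine how far this guarantee extends to the policy that is executed.

Let stage costs lie in $[0,1]$, let $H$ be the effective horizon, $J\le H$ the number of disturbance values and $n$ the posterior sample size. Consider their box ambiguity set and nearly balanced data with $n\gtrsim HJ$ and no small counts. We construct a finite problem in which the executed cost exceeds the robust value by order $\min\{H,H^{5/2}\sqrt J/n\}$ on every sample path, and we prove that this order is sharp.

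Next, fix the credibility level and let $H/J$ and $n/(HJ)$ be large, with $n$ dominating the prior. The same order is then the smallest worst-case correction for any ambiguity set that is a function of the posterior and stays near its mean. It is also the smallest worst-case loss, against the Bayes-adaptive optimum, for any set that is a function of the posterior. For sets that may remember the order of the observations, the two optimal orders become $H^2/n$ and $H^2\sqrt J/n$.

## 1 Introduction

A discounted stochastic optimal control problem is driven by i.i.d. disturbances whose law is often unknown. Distributionally robust optimal control (DROC) replaces that law by a set $\mathcal P$ and solves

$$V_{\mathcal P}(s)=\min_{a\in\mathcal A}\max_{P\in\mathcal P}\mathbb E_P\big[\mathcal C(s,a,\xi)+\gamma V_{\mathcal P}(g(s,a,\xi))\big].\tag{1.1}$$

Ma, Chen, Xu and Zhou [13] take $\mathcal P$ to be a box built from a Dirichlet posterior. Their Theorem 4 shows that $V_{\mathcal P}$ bounds the true cost of the robust policy with posterior probability at least $1-\alpha+o(1)$, whatever the discount factor. That theorem concerns a stationary policy, kept forever. Their Algorithm 1, like the episodic method of Shapiro et al. [15], keeps the policy for one step and then solves (1.1) again. The cost actually incurred is therefore not covered.

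Work on improving Bayesian ambiguity sets has mainly asked how small a fixed set can be [7, 11, 14]. Optimizing as though current beliefs were permanent is known in economics as anticipated utility [10]. Kolter and Ng [9] compared the posterior-mean model with the Bayes-adaptive one, using the fact that a Dirichlet mean moves by $O(1/n)$ per observation. Re-solving can hurt in revenue management [4], and infrequent updates are useful both there [3] and in posterior sampling [1]. Song, Wang and Zhou [16] show that a re-solving Bayesian controller can be trapped when its actions stop producing information. Here the observations do not depend on the actions.

Closest in theme, Yanç [18, 19] studies the cost of replacing inherited ambiguity by reconstructed ambiguity, through Bellman-residual bounds and in a Gaussian portfolio model. One round of our construction is a diachronic Dutch book in the sense of Lewis and Teller [17]; see [6] for money pumps under ambiguity. We know of no earlier matching bounds in horizon, support size and sample size for the following questions:

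(a) How much must be added to the robust value to certify the executed policy?

(b) Can a better function of the posterior reduce this amount, or the loss against the Bayes-adaptive optimum?

(c) What is gained if the set may depend on more than the posterior?

Write $H=(1-\gamma)^{-1}$. For stage costs in $[0,1]$, our results are as follows.

- **The Bayesian box.** For $J\le H$ and nearly balanced data with $n\gtrsim HJ$ and no small counts, the answer to (a) has order $\min\{H,H^{5/2}\sqrt J/n\}$ (Theorems 1 and 2). The lower bound holds on every path, so the uncorrected guarantee can have posterior probability zero. If moreover $n\ll H^{3/2}\sqrt J$, the robust value can be $o(H)$ while the executed cost is $(1-o(1))H$.

- **All functions of the posterior.** When $H/J$ and $n/(HJ)$ are large (Assumption 1), no such rule improves this order (Theorem 3). For the correction, this statement concerns sets that stay near the posterior mean (Definition 2).

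- **Sets with memory.** In the same regime, we construct rules that do better and prove their orders optimal (Theorems 4 and 5).

The table lists the optimal worst-case orders under Assumption 1, for fixed $\alpha$.

| | Function of the posterior | Arbitrary function of the data |
|---|---|---|
| Correction to the guarantee (localized sets) | $\min\{H,\ H^{5/2}\sqrt J/n\}$ | $H^2/n$ |
| Loss against the Bayes-adaptive optimum | $\min\{H,\ H^{5/2}\sqrt J/n\}$ | $H^2\sqrt J/n$ |

The mechanism is that a replanning controller can be charged for the whole length of the path traced by its ambiguity sets. Over $H$ steps the posterior mean travels a Hellinger distance of order $H\sqrt J/n$, although its displacement is only of order $\sqrt{HJ}/n$.

Section 2 sets up the model. Section 3 relates cost to path length, and Section 4 applies this to the box. Sections 5 and 6 treat the two columns of the table.

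We write $\mathrm{TV}$ for total variation distance, $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$, and $\chi^2(P\|Q)=\sum_j(p_j-q_j)^2/q_j$. Thus $\mathrm{TV}\le h\le\chi$. The excess of one set over another is $\mathbb D(\mathcal Q,\mathcal P)=\max_{Q\in\mathcal Q}\min_{P\in\mathcal P}h(Q,P)$. The unit vectors are $e_j$, and $c$ denotes positive absolute constants.

## 2 Episodic Bayesian DROC in Closed Loop

### 2.1 Rules and performance measures

Let $\Xi=\{1,\dots,J\}$ with $J\ge2$, and let $\gamma\in[1/2,1)$. Put $m=\lceil H\rceil$, so that $m\le 3H/2$ and $1/8\le\gamma^m\le1/e$.

A *problem* has a closed state set $\mathcal S$, a compact action set $\mathcal A$, a continuous transition map $g$ and a continuous cost $\mathcal C\in[0,1]$. This is the bounded-cost case of [13]. All our examples are *finite problems*, meaning that they have finitely many states and two actions. For each nonempty compact $\mathcal P\subseteq\mathscr P(\Xi)$, fix a minimizing policy $\pi_{\mathcal P}$ in (1.1). Tie-breaking will never matter.

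The prior is Dirichlet with parameters $\tau_{j,0}>1$. A *data set* $y$ is a finite sequence in $\Xi$. Its posterior $\mu_y$ is Dirichlet with parameter $\tau(y)$, the prior parameter plus the counts. Write $n_y=\sum_j\tau_j(y)$ and $\bar P_y=\tau(y)/n_y$, with entries $\bar p_j(y)$. The predictive law of future disturbances is the Pólya urn $\mathbb M_y=\int P^{\otimes\infty}\mu_y(dP)$.

A *rule* assigns a nonempty compact set $\mathcal P_y$ to every $y$. It is *posterior-based* if $\mathcal P_y$ depends only on $\tau(y)$. The box of [13], the posterior-mean method of [15] and sample average approximation are all posterior-based.

Starting from a state $s_0=s$ and data $y$, the controller uses

$$y_t=(y,\xi_1,\dots,\xi_t),\qquad a_t=\pi_{\mathcal P_{y_t}}(s_t),\qquad s_{t+1}=g(s_t,a_t,\xi_{t+1}).$$

It pays $Z=\sum_{t\ge0}\gamma^t\mathcal C(s_t,a_t,\xi_{t+1})$. Let $W_P(s,y)$ and $\overline W(s,y)$ be the expectations of $Z$ under $P^{\otimes\infty}$ and $\mathbb M_y$. The Bayes-adaptive optimum $V^{\rm BA}(s,y)$ is the least expected cost under $\mathbb M_y$ among nonanticipative policies.

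**Definition 1.** The *correction* $\mathrm{Cor}_n$ of a rule is the infimum of those $\Delta\ge0$ for which

$$\mu_y\{P: W_P(s,y)\le V_{\mathcal P_y}(s)+\Delta\ \text{ for all }s\}\ge1-\alpha$$

in every problem and for every $y$ with $n_y\ge n$. Its *loss* $\mathrm{Loss}_n$ is the supremum of $\overline W(s,y)-V^{\rm BA}(s,y)$ over problems, states and such data sets.

Both quantities are at most $H$ and are nonincreasing in $n$. The whole simplex needs no correction, so lower bounds on $\mathrm{Cor}_n$ require the sets to reflect the data. For $I\subseteq\Xi$ put $u_I(\mathcal P)=\max_{P\in\mathcal P}P(I)$, and abbreviate $u_{\{j\}}$ to $u_j$.

**Definition 2.** Let $\eta=1/(30\sqrt{HJ})$. A rule is *localized at $n$* if $|u_j(\mathcal P_y)-\bar p_j(y)|\le\eta$ whenever $n_y\ge n$ and $\bar p_j(y)\le2/J$.

This is a mild requirement: Lemma 4 shows that a rule violating it has loss of order $H$. Sections 5 and 6 use the following regime, where $C_0$ is a sufficiently large absolute constant.

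**Assumption 1.** We have $0<\alpha\le1/2$, $\ H\ge C_0J$, $\ n\ge C_0HJ/\alpha$ and $n\ge J\max_j\tau_{j,0}$.

### 2.2 Basic estimates

The exponent $3/2$ in the next lemma is familiar from variance-based analyses of Markov decision processes [2].

**Lemma 1.**

(i) If two laws on $\Xi^t$ have one-step conditional distributions within Hellinger distance $r$ after every history, then the laws are within Hellinger distance $r\sqrt t$.

(ii) In every problem, $V_{\mathcal Q}\le V_{\mathcal P}+H^{3/2}\,\mathbb D(\mathcal Q,\mathcal P)$.

(iii) If $0\le r\le h(P,Q)$, then the point $P'$ with $h(P',Q)=r$ on the spherical arc from $\sqrt Q$ to $\sqrt P$ satisfies $h(P,P')\le\sqrt2\,(h(P,Q)-r)$.

*Proof.* (i) We may assume $r^2\le2$. By successive conditioning, the Hellinger affinity is at least $(1-r^2/2)^t\ge1-tr^2/2$.

(ii) Use the policy $\pi_{\mathcal P}$. At each state $s$, let $Q_s\in\mathcal Q$ maximize the expectation of $\mathcal C+\gamma V_{\mathcal Q}$ for this action, and let $P_s$ be a nearest point of $\mathcal P$. Iterating (1.1) shows that the cost under $(Q_s)$ is at least $V_{\mathcal Q}$, and that the cost under $(P_s)$ is at most $V_{\mathcal P}$. By (i), they differ by at most $\mathbb D(\mathcal Q,\mathcal P)\sum_{t\ge1}\gamma^{t-1}\sqrt t$. Jensen's inequality bounds the sum by $H^{3/2}$.

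(iii) The chord length $2\sin(\theta/2)$ has derivative in $[1/\sqrt2,1]$ for $0\le\theta\le\pi/2$. ∎

The following comparison of an urn with independent sampling is in the spirit of [5].

**Lemma 2.** Under $\mathbb M_y$, the process $\chi^2(\bar P_{y_t}\|\bar P_y)$ is a submartingale with mean at most $Jt/n_y^2$. Moreover,

$$\int\chi^2(P\|\bar P_y)\,\mu_y(dP)\le\frac J{n_y},\qquad \mathrm{TV}\big(\mathbb M_y|_{\Xi^t},\bar P_y^{\otimes t}\big)\le\frac{t\sqrt J}{2n_y}.$$

For any $Q$, the expected costs of a nonanticipative policy under $\mathbb M_y$ and under $Q^{\otimes\infty}$ differ by at most

$$H^{3/2}h(Q,\bar P_y)+H^2\sqrt J/(2n_y).\tag{2.1}$$

*Proof.* The posterior mean is a martingale, and $\chi^2$ is convex in its first argument. The posterior variance of $p_j$ is $\bar p_j(1-\bar p_j)/(n_y+1)$. The variance of $\bar p_j(y_t)$ is $t/(n_y+t)$ times this. These facts give the two mean bounds.

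By the chain rule and $\mathrm{KL}\le\chi^2$, the relative entropy on $\Xi^t$ is at most $\sum_{i<t}Ji/n_y^2$. Pinsker's inequality gives the total variation bound. Summing over stages and using Lemma 1(i) gives (2.1). ∎

For $F:\Xi^k\to\mathbb R$, let $R_{\mathcal P}(F)$ be its nested worst-case expectation. It is obtained by applying $\max_{P\in\mathcal P}\mathbb E_P$ to the last argument, then to the preceding one, and so on. Define

$$\delta_k(\mathcal Q,\mathcal P)=\max_{F:\Xi^k\to[0,1]}\{R_{\mathcal Q}(F)-R_{\mathcal P}(F)\}\in[0,1].$$

This quantity satisfies the triangle inequality.

**Lemma 3.** Let $u=u_I(\mathcal P)\le v=u_I(\mathcal Q)$ and $b\ge\max\{u,1/k\}$. There is an $F:\Xi^k\to[0,1]$, depending only on the number of arguments in $I$, such that

$$R_{\mathcal Q}(F)-R_{\mathcal P}(F)\ge\tfrac1{14}\min\{1,(v-u)\sqrt{k/b}\}.$$

*Proof.* Put $w=\sqrt{kb}\ge1$. Let $\phi$ rise linearly from $0$ to $1$ on $[ku-3w,ku+4w]$ and be constant on either side. Let $F$ be $\phi$ of the count.

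Since $\phi$ is nondecreasing, backward induction gives $R_{\mathcal P}(F)=G(u)$ and $R_{\mathcal Q}(F)=G(v)$, where $G(r)=\mathbb E\phi(\mathrm{Bin}(k,r))$. Also

$$G'(r)=k\,\mathbb E[\phi(Y+1)-\phi(Y)]\ge0,\qquad Y\sim\mathrm{Bin}(k-1,r).$$

For $u\le r\le\min\{1,u+w/k\}$, the mean of $Y$ lies in $[ku-1,ku+w]$ and its variance is at most $2w^2$. By Chebyshev's inequality, $[Y,Y+1]$ lies in the rising interval with probability at least $1/2$. Hence $G'(r)\ge k/(14w)$ on this range, and integration proves the claim. ∎

## 3 The Cost of Moving an Ambiguity Set

The upper bound follows from a standard telescoping argument.

**Proposition 1.** Let the disturbances have any law. Let $\omega_t$ be the total variation distance from the conditional law of $\xi_{t+1}$ to $\mathcal P_{y_t}$. For every stopping time $\sigma\ge1$, possibly infinite,

$$\mathbb EZ\le V_{\mathcal P_y}(s)+\mathbb E\Big[H\gamma^\sigma+H\sum_{t<\sigma}\gamma^t\omega_t+H^{3/2}\sum_{1\le t<\sigma}\gamma^t\,\mathbb D(\mathcal P_{y_t},\mathcal P_{y_{t-1}})\Big].$$

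*Proof.* Write $V_t=V_{\mathcal P_{y_t}}$, and let $\mathcal C_t$ be the stage cost. Since $0\le V_t\le H$,

$$Z\le V_0(s)+H\gamma^\sigma+\sum_{t<\sigma}\gamma^t\big[\mathcal C_t+\gamma V_t(s_{t+1})-V_t(s_t)\big]+\sum_{1\le t<\sigma}\gamma^t(V_t-V_{t-1})(s_t).$$

By (1.1), the bracket has nonpositive conditional mean under every member of $\mathcal P_{y_t}$. Its range has length at most $H$, so its actual conditional mean is at most $H\omega_t$. Apply Lemma 1(ii) to the last sum. ∎

The last sum in the proposition vanishes for nested sets, which are used in adaptive model predictive control [12]. We now show that movement can really be charged to the controller. In each period it is offered a way to stop that looked fair under the previous set and looks unfavorable under the present one. It then always accepts a surcharge to postpone.

**Proposition 2.** Fix a rule, a data set $y$, an integer $k\ge1$, and numbers $B\ge1$ and $0<\epsilon\le1$. Put

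$$\Lambda_t=\sum_{i=1}^t\delta_k(\mathcal P_{y_i},\mathcal P_{y_{i-1}}),\qquad v=\frac{2\gamma^{2k}H}{B+3}.$$

There are a finite problem and a state $s$ such that $V_{\mathcal P_y}(s)\le v$ and, on every sample path,

$$Z=v+\frac{\gamma^{2k}H}{B+3}\big(\min\{B,\Lambda_k\}-\epsilon\big).\tag{3.1}$$

Moreover, some policy has cost $\gamma^{2k}HF^*(\xi_1,\dots,\xi_{k+1})$, where $F^*\in[0,1]$ and $\gamma^{2k}HR_{\mathcal P_y}(F^*)=v$.

*Proof.* For each history $\xi_1,\dots,\xi_t$ with $1\le t\le k$, choose a function $F_t$ attaining $\delta_k(\mathcal P_{y_t},\mathcal P_{y_{t-1}})$. Put $f_t=\min\{B,\Lambda_t\}-t\epsilon/k$.

At each date $t=1,\dots,k$, a controller that has not stopped chooses whether to stop. Stopping at $t$ produces the bill

$$T=f_{t-1}+F_t(\xi_{t+1},\dots,\xi_{t+k})-R_{\mathcal P_{y_{t-1}}}(F_t).$$

Never stopping produces $T=f_k$. In all cases $-2\le T\le B+1$.

The state records the date, the disturbances and the stopping date, and becomes absorbing at date $2k$. Stage costs are zero before that date and equal $(T+2)/(B+3)$ from then on. Thus, for any ambiguity set, (1.1) minimizes the nested worst-case expectation of $T$.

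At date $t$ the controller uses $\mathcal P_{y_t}$. It values stopping at $f_{t-1}+\Lambda_t-\Lambda_{t-1}$. If $t<k$, it can instead continue and plan to stop at $t+1$. Under $\mathcal P_{y_t}$ that plan is worth exactly $f_t$, whatever $\xi_{t+1}$ is. If $t=k$, continuing is also worth $f_t$. Since

$$f_t\le f_{t-1}+\Lambda_t-\Lambda_{t-1}-\epsilon/k,$$

continuing is strictly better at every date. The executed bill is therefore $f_k$, which gives (3.1).

Under $\mathcal P_y$, the policy that stops at date $1$ has worst-case bill $f_0=0$. This proves the remaining assertions. ∎

For $k=m$ and $B=1$, the coefficient in (3.1) is at least $H/256$.

## 4 Closed-Loop Analysis of the Bayesian Box

Put $\nu_j=\tau_j(y)-1$, $\ \nu=n_y-J$ and $\varsigma_j=\sqrt{\nu_j(\nu-\nu_j)/\nu}$. Let $z$ be the $(1-\alpha/(2J))$-quantile of the standard normal law. The ambiguity set of [13, Proposition 1] is

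$$\mathcal B_y=\Big\{\big((\nu_j+d_j)/\nu\big)_{j}\in\mathscr P(\Xi):\ |d_j|\le z\varsigma_j\ \text{ for all }j\Big\}.$$

Each $\varsigma_j$ is nondecreasing as observations arrive. Hence, if $x$ is the count vector of $t$ further observations,

$$P\in\mathcal B_y\quad\Longrightarrow\quad(\nu P+x)/(\nu+t)\in\mathcal B_{y_t}.\tag{4.1}$$

When $\nu_j\ge4z^2$, every admissible deviation satisfies $|d_j|\le\nu_j/2$.

**Theorem 1 (Failure on every path).** Suppose that $J\le H$, that $\nu\ge20HJ$, and that $4z^2\le\nu_j\le1.1\,\nu/J$ for all $j$. Use the rule $\mathcal B$.

(i) There are a finite problem and a state $s$ such that, on every sample path,

$$Z\ge V_{\mathcal B_y}(s)+c\min\{H,\ H^{5/2}\sqrt J/\nu\}.$$

(ii) For each $\epsilon\in(0,1)$ there is a constant $c_\epsilon>0$ with the following property. If also $\nu\le c_\epsilon H^{3/2}\sqrt J$, then some finite problem and state have $V_{\mathcal B_y}(s)\le\epsilon H$ and $Z\ge(1-\epsilon)H$ on every path.

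*Proof.* During the next $m$ steps, $\nu_j(y_t)\le1.175\,\nu/J$. Therefore $u_j(\mathcal B_{y_t})\le1.77/J\le0.89$. By (4.1), observing $j$ raises $u_j$ by at least $0.11/(\nu+m)\ge1/(10\nu)$.

For $J\le k\le m$, apply Lemma 3 to the observed symbol, with $b=2/J$. On every path it gives

$$\delta_k(\mathcal B_{y_t},\mathcal B_{y_{t-1}})\ge\frac{\sqrt{kJ}}{200\nu}\quad(1\le t\le k),\qquad\text{so}\qquad \Lambda_k\ge\frac{k^{3/2}\sqrt J}{200\nu}.$$

Part (i) follows from Proposition 2 with $k=m$, $B=1$ and a small enough tolerance.

For (ii), take $k=\lceil\epsilon H/16\rceil$ and $B=8/\epsilon$. The two bounds on $\nu$ force $J\le c_\epsilon^2H/400$. For small $c_\epsilon$ we therefore have $k\ge J$, $\Lambda_k\ge B$ and $\gamma^{2k}\ge1-2k/H\ge1-\epsilon/4$. Proposition 2 gives $V_{\mathcal B_y}(s)\le2H/(B+3)$ and $Z\ge\gamma^{2k}H(B+1)/(B+3)$, as required. ∎

**Remark 1.** The box has Hellinger diameter at most $2z\sqrt{J/\nu}$. By Lemma 1(ii), the frozen policy $\pi_{\mathcal B_y}$ is within $2zH^{3/2}\sqrt{J/\nu}$ of optimal for every $P\in\mathcal B_y$. Thus, when $z^2HJ\ll\nu\ll H^{3/2}\sqrt J$, the data already suffice for near-optimal control, yet replanning can be almost maximally costly.

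The problem need not be chosen after the data are seen. To run it from episode $0$, prefix cost-free periods in which the state records the observations and then selects the corresponding construction.

The next theorem supplies the matching guarantee. Its conclusion holds whenever $P\in\mathcal B_y$, so it has the same credibility as [13, Theorem 4].

**Theorem 2 (Corrected guarantee).** Suppose that $\nu_j\ge4z^2$ for all $j$. In every problem, for all states $s$ and all $P\in\mathcal B_y$, the rule $\mathcal B$ satisfies

$$W_P(s,y)\le V_{\mathcal B_y}(s)+5H^{5/2}\sqrt J/\nu.$$

*Proof.* We first show that appending the symbol $j$ gives

$$\mathbb D(\mathcal B_{(y,j)},\mathcal B_y)\le\sqrt{8/(\nu\nu_j)}.\tag{4.2}$$

Use primes for quantities after this observation. The derivative of $\sqrt{ab/(a+b)}$ in $a$ is $(b/(a+b))^{3/2}/(2\sqrt a)$. It follows that

$$\varsigma_j'-\varsigma_j\le\frac1{2\sqrt{\nu_j}},\qquad \varsigma_i'-\varsigma_i\le\frac{\nu_i}{2\nu\sqrt{\nu_j}}\quad(i\ne j).$$

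Take $Q'\in\mathcal B_{(y,j)}$, with deviation vector $d'$. Clip each $d_i'$ to $[-z\varsigma_i,z\varsigma_i]$. Then shrink the positive or the negative entries to restore a zero sum. The resulting vector $d$ defines some $Q\in\mathcal B_y$ and satisfies $\|d-d'\|_1\le2z/\sqrt{\nu_j}$. Also $q_i\ge\nu_i/(2\nu)\ge2z^2/\nu$ for all $i$.

We have $(\nu+1)(Q'-Q)=(e_j-Q)+(d'-d)$. In the norm $(\sum_i x_i^2/q_i)^{1/2}$, each of the two terms on the right is at most $\sqrt{2\nu/\nu_j}$. This proves (4.2), which also applies at all later dates.

Now fix $P\in\mathcal B_y$, so that $p_j\le3\nu_j/(2\nu)$. By (4.2) and Cauchy–Schwarz, the expected excess at each step is at most $\frac32\sqrt8\,\sqrt J/\nu$. By (4.1),

$$\mathbb E_P\,\omega_t\le\frac{\mathbb E_P\|x-tP\|_1}{2\nu}\le\frac{\sqrt{Jt}}{2\nu}.$$

Proposition 1 with $\sigma=\infty$ gives the constant $\frac32\sqrt8+\frac12<5$. ∎

## 5 Posterior-Based Ambiguity Sets

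Assumption 1 holds throughout this section and the next. Let $\tau^\circ$ be the posterior parameter whose $j$th entry is the least element of $\tau_{j,0}+\mathbb Z_+$ that is at least $n/J$. Its entries lie in $[n/J,n/J+1)$.

### 5.1 Lower bounds

**Lemma 4.** The following hold for every rule.

(i) If $n_y\ge n$, $k\le2m$ and $F:\Xi^k\to[0,1]$, then $\mathrm{Loss}_n\ge\gamma^{2m}H\,|R_{\mathcal P_y}(F)-\mathbb E_{\mathbb M_y}F|$.

(ii) If the rule is not localized at $n$, then $\mathrm{Loss}_n\ge cH$.

(iii) If it is localized at $n$, if $n_y,n_{y'}\ge n$, and if $\bar p_j(y)+3\eta\le\bar p_j(y')\le1.2/J$, then $\delta_m(\mathcal P_{y'},\mathcal P_y)\ge1/600$.

*Proof.* (i) At date $0$, offer a choice between $F$ and a constant, to be paid in every period from date $2m$ on. Choose the constant strictly between $R_{\mathcal P_y}(F)$ and $\mathbb E_{\mathbb M_y}F$. The robust and Bayes-adaptive controllers choose differently. Now let the constant tend to $R_{\mathcal P_y}(F)$.

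(ii) Take a violating pair $y,j$. Apply Lemma 3 to $\mathcal P_y$ and $\{\bar P_y\}$, in the appropriate order, with $k=m$ and $b=2/J$. It gives an $F$ whose two evaluations differ by at least $\eta\sqrt{mJ/2}/14\ge1/600$. By Lemma 2, replacing $\bar P_y^{\otimes m}$ by $\mathbb M_y$ changes the expectation by at most $1/1200$. Apply (i).

(iii) We have $u_j(\mathcal P_y)\le2/J$ and $u_j(\mathcal P_{y'})\ge u_j(\mathcal P_y)+\eta$. Apply Lemma 3 with the same $k$ and $b$. ∎

A particular posterior-based rule may stay still for long periods. The next proof shows that it must then move repeatedly somewhere else.

**Theorem 3.** Under Assumption 1, every posterior-based rule satisfies

$$\mathrm{Loss}_n\ge c\min\{H,\ H^{5/2}\sqrt J/n\}.$$

If the rule is localized at $n$, the same lower bound holds for $\mathrm{Cor}_n$.

*Proof.* By monotonicity we may assume $n\ge H^{3/2}\sqrt J$. By Lemma 4(ii) we may assume that the rule is localized. Index sets and predictive laws by $\tau$, and define $\Lambda_t$ using $k=m$. Put

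$$\beta=\frac{H^{3/2}\sqrt J}{1600\,n},\qquad L=\lceil8\eta n\rceil\le9\eta n,\qquad \mathcal T=\tau^\circ+\{0,\dots,L-1\}^J.$$

Every parameter used below has entries between $n/J$ and $n/J+1+2L+2m\le1.1\,n/J$. Its total therefore lies in $[n,1.1n]$, and its mean has entries in $[0.9/J,1.1/J]$.

*Step 1: the average path is long.* Write $\delta^j(\tau)=\delta_m(\mathcal P_{\tau+e_j},\mathcal P_\tau)$. For a sequence $x$, let $\tau+x$ denote the updated parameter. Then

$$\mathbb E_{\mathbb M_\tau}\Lambda_m\ge\frac{0.9}J\sum_{t<m}\sum_{j=1}^J\sum_{x\in\Xi^t}\mathbb M_\tau(x)\,\delta^j(\tau+x).\tag{5.1}$$

Fix $t$ and $j$, and partition $\mathcal T$ into segments $\{\tau+ie_j:0\le i<L\}$. Each unit step in direction $j$ raises $\bar p_j$ by at least $0.4/n$. Lemma 4(iii) and the triangle inequality give, for every $x$,

$$\sum_{i<L}\delta^j(\tau+x+ie_j)\ge1/600.\tag{5.2}$$

We next show that the urn laws along a segment overlap. Put $a=\tau_j$ and $b=\sum_{l\ne j}\tau_l\ge m$, and let $x_j$ count the occurrences of $j$ in $x$. The urn formula gives

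$$(a+b)\,\partial_a\log\mathbb M_\tau(x)=\sum_{0\le i<x_j}\frac{a+b}{a+i}-\sum_{0\le i<t}\frac{a+b}{a+b+i}.$$

The right side is nonincreasing in $a$. Hence $\mathbb M_\tau(x)$ is unimodal in $a$, and its minimum on a segment is attained at an endpoint.

After any common history, the two endpoint laws have one-step distributions $\bar P$ and $(1-\lambda)\bar P+\lambda e_j$, with $\lambda\le9\eta$. Their Hellinger distance is at most $9\eta\sqrt{J/0.9}\le0.32/\sqrt H$. By Lemma 1(i), the endpoint laws on $\Xi^t$ are within total variation $1/2$. Thus

$$\sum_{x\in\Xi^t}\min_{i<L}\mathbb M_{\tau+ie_j}(x)\ge1/2.\tag{5.3}$$

Averaging (5.1) over $\mathcal T$ and using (5.2) and (5.3), we obtain

$$\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\mathbb E_{\mathbb M_\tau}\Lambda_m\ge\frac{0.9\,m}{1200L}\ge4\beta.\tag{5.4}$$

*Step 2: truncation.* We use the renewal argument of Khas'minskii's lemma [8]. Put $\Phi=\min\{1,\Lambda_m\}$. Suppose that $\mathbb E_{\mathbb M_{\tau+x}}\Phi<\beta$ for every $\tau\in\mathcal T$ and every sequence $x$ of length $t\le m$. Let $a^*$ be the maximum of $\mathbb E_{\mathbb M_{\tau+x}}\Lambda_{m-t}$ over these choices.

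For a maximizing choice, write $\Lambda=\Lambda_{m-t}$ and stop when the partial sum first reaches $1$. At that time it is at most $2$. Because the rule is posterior-based, the Markov property bounds the expected remainder by $a^*$. Therefore

$$a^*\le\mathbb E[\Lambda;\Lambda<1]+(2+a^*)\,\mathbb P(\Lambda\ge1)<(2+a^*)\beta.$$

Since $\beta\le1/2$, this gives $a^*<4\beta$, contradicting (5.4). So some $y$ with $n_y\ge n$ satisfies $\mathbb E_{\mathbb M_y}\Phi\ge\beta$. For this $y$, take the problem of Proposition 2 with $k=m$, $B=1$ and $\epsilon=\beta/8$.

*Step 3: the correction.* Put $X(P)=(\mathbb E_{P^{\otimes m}}\Phi)^{1/2}$. The triangle inequality in $\ell_2$ and Lemma 1(i) give

$$|X(P)-X(\bar P_y)|\le\sqrt m\,h(P,\bar P_y).$$

By Lemma 2, the posterior mean square of this difference is at most $mJ/n\le2400\sqrt{J/H}\,\beta\le\beta/64$. Since $\int X^2\,d\mu_y\ge\beta$, we have $X(\bar P_y)\ge\frac78\sqrt\beta$. Markov's inequality now gives $X^2\ge\beta/4$ with posterior probability at least $8/9$.

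On this event, (3.1) yields $W_P(s,y)\ge V_{\mathcal P_y}(s)+H\beta/2048$. Since $8/9>\alpha$, the bound on $\mathrm{Cor}_n$ follows.

*Step 4: the loss.* Equation (3.1) gives $\overline W(s,y)\ge v+H\beta/512$. Applying Lemma 4(i) to $F^*$ gives $V^{\rm BA}(s,y)\le v+\mathrm{Loss}_n$. Hence $2\,\mathrm{Loss}_n\ge H\beta/512$. ∎

### 5.2 Matching upper bounds

We use Hellinger balls, which are compact and convex. Put $\rho_y=\sqrt{J/n_y}$ and $\lambda=3+2/\sqrt\alpha$.

**Lemma 5.** Choose centers $q_y$ with $h(q_y,\bar P_y)\le\rho_y$, and set $\mathcal P_y=\{P:h(P,q_y)\le\lambda\rho_y\}$. This rule is localized at $n$, satisfies $\mu_y(\mathcal P_y)\ge1-\alpha$, and has

$$\mathrm{Cor}_n\le\frac2\alpha\sup_{y:\,n_y\ge n}\Big(\frac{H^2}{n_y}+\sqrt2\,H^{3/2}\,\mathbb E_{\mathbb M_y}\sum_{1\le t\le n_y}\gamma^th(q_{y_t},q_{y_{t-1}})\Big).$$

*Proof.* If $n_y\ge n$, every $P\in\mathcal P_y$ has $r:=h(P,\bar P_y)\le5/\sqrt{C_0H}$. The inequality $|p_j-\bar p_j|\le2r\sqrt{\bar p_j}+r^2$ gives localization.

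By Lemma 2, the set $G=\{P:h(P,\bar P_y)\le\sqrt{2/\alpha}\,\rho_y\}$ has posterior probability at least $1-\alpha/2$. Let $\sigma$ be the first $t$ for which $t>n_y$ or $h(\bar P_{y_t},\bar P_y)>\rho_y$. For $t<\sigma$ we have $\rho_y\le\sqrt2\rho_{y_t}$, and the triangle inequality gives $G\subseteq\mathcal P_{y_t}$. In particular, $G\subseteq\mathcal P_y$.

Doob's maximal inequality and Lemma 2 give $\mathbb M_y(\sigma\le t)\le t/n_y$. Hence $\mathbb E_{\mathbb M_y}\gamma^\sigma\le H/n_y$.

The radii decrease, so Lemma 1(iii) bounds the excess of each ball over its predecessor by $\sqrt2$ times the distance between their centers. For $P\in G$, Proposition 1 therefore gives $W_P(s,y)\le V_{\mathcal P_y}(s)+\mathbb E_P\Psi$, where

$$\Psi=H\gamma^\sigma+\sqrt2H^{3/2}\sum_{1\le t\le n_y}\gamma^th(q_{y_t},q_{y_{t-1}}).$$

The posterior mean of $\mathbb E_P\Psi$ is $\mathbb E_{\mathbb M_y}\Psi$. Apply Markov's inequality at level $\alpha/2$. ∎

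**Proposition 3.** Under Assumption 1, the rule $\mathcal P_y=\{\bar P_y\}$ has $\mathrm{Loss}_n\le2H^{5/2}\sqrt J/n$. The balls of Lemma 5 with $q_y=\bar P_y$ have $\mathrm{Cor}_n\le4H^{5/2}\sqrt J/(\alpha n)$.

*Proof.* Lemma 2 gives $\mathbb E_{\mathbb M_y}h(\bar P_{y_t},\bar P_{y_{t-1}})\le\sqrt J/n$. The second claim follows from Lemma 5.

For the first, apply Proposition 1 under $\mathbb M_y$, with $\omega_t=0$ and $\sigma=\infty$. Then use $V_{\{\bar P_y\}}\le V^{\rm BA}+H^2\sqrt J/(2n)$, which follows from (2.1). ∎

**Remark 2.** By (2.1), keeping $\pi_{\{\bar P_y\}}$ forever loses at most $H^2\sqrt J/n_y$. Thus, for $n\ge H^{3/2}\sqrt J$, ignoring all new data has a worst-case loss smaller by a factor of order $\sqrt H$ than that of any posterior-based rule. This holds although the posterior is a sufficient statistic.

## 6 Ambiguity Sets with Memory

### 6.1 Two rules that keep learning

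The *triggered rule* uses a singleton $\{q\}$, which it refreshes occasionally, beginning at the empty data set. A refresh at data $y'$ sets $q=\bar P_{y'}$. The next refresh occurs after $m$ observations, or earlier as soon as the current posterior mean $\bar P$ satisfies $\chi^2(\bar P\|q)>2mJ/n_{y'}^2$.

The *lagging rule* uses the balls of Lemma 5. Its center starts at the prior mean. After each observation, the center stays put if it is within $\rho_y$ of the new mean $\bar P_y$. Otherwise it moves along the arc of Lemma 1(iii) until its distance from $\bar P_y$ equals $\rho_y$.

**Theorem 4.** Under Assumption 1:

(i) the triggered rule has $\mathrm{Loss}_n\le35H^2\sqrt J/n$;

(ii) the lagging rule is localized at $n$ and has $\mathrm{Cor}_n\le17H^2/(\alpha n)$.

*Proof.* (i) Fix a problem and write $\Gamma=\overline W-V^{\rm BA}$. At any $y$ with $n_y\ge n$, the held distribution satisfies

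$$h(q,\bar P_y)\le\frac{\sqrt{2mJ}}{n-m}\le\frac{3.5\sqrt{HJ}}n.$$

By (2.1), following $\pi_{\{q\}}$ forever costs at most $V^{\rm BA}(s,y)+8H^2\sqrt J/n$ under $\mathbb M_y$.

The executed policy agrees with this policy until the next refresh time $\sigma\ge1$. From that time, the conditional cost of $\pi_{\{q\}}$ is at least $V^{\rm BA}(s_\sigma,y_\sigma)$. Therefore

$$\Gamma(s,y)\le8H^2\sqrt J/n+\mathbb E_{\mathbb M_y}\big[\gamma^\sigma\Gamma(s_\sigma,y_\sigma)\big].\tag{6.1}$$

If $y$ is itself a refresh, Doob's inequality gives $\mathbb M_y(\sigma<m)\le1/2$. Hence $\mathbb E\gamma^\sigma\le(1+1/e)/2<0.69$. Taking the supremum in (6.1) over states and refresh data sets bounds $\Gamma$ there by $26H^2\sqrt J/n$. One more application of (6.1) proves (i).

(ii) We adapt the formula for Skorokhod reflection. Fix $y$ and write $N=n_y$ and $\rho_t=\rho_{y_t}$. Put

$$D_t=h(q_{y_t},\bar P_{y_t}),\qquad \widetilde D_t=h(q_{y_{t-1}},\bar P_{y_t}),\qquad K_t=\sum_{i=1}^t(\widetilde D_i^2-D_i^2).$$

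The process $K_t$ increases only when the center moves, and at such times $D_t=\rho_t$. Set $\Delta_i=\widetilde D_i^2-D_{i-1}^2$. Evaluating the identity $D_t^2=D_0^2+\sum_{i\le t}\Delta_i-K_t$ at the last move gives

$$K_t\le\rho_0^2-\rho_t^2+\max_{0\le l\le t}\sum_{i\le l}\Delta_i.\tag{6.2}$$

Condition on $y_t$. Write $a=\sqrt{q_{y_t}}$, $b=\sqrt{\bar P_{y_t}}$ and $b'=\sqrt{\bar P_{y_{t+1}}}$. Then $\|b-a\|_2\le\rho_0$ and

$$\Delta_{t+1}=2\langle b-a,b'-\mathbb Eb'\rangle+2\langle b-a,\mathbb Eb'-b\rangle+\|b'-b\|_2^2.$$

We bound the three terms separately.

- On observing $j$, the quantity $\langle b-a,b'\rangle$ equals a constant plus $(b_j-a_j)(\sqrt{\tau_j+1}-\sqrt{\tau_j})/\sqrt{N+t+1}$. This outcome has probability $\tau_j/(N+t)$. So the first term is a martingale difference with conditional variance at most $\rho_0^2/N^2$.

- Since $\mathbb E(b_j')^2=b_j^2$ and $\tau_j\ge1$, we have
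$$|\mathbb Eb_j'-b_j|=\frac{\mathbb E(b_j'-b_j)^2}{2b_j}\le\frac1{2(N+t)^2b_j}\le\frac1{2N^{3/2}}.$$
So the second term is at most $J/N^2$.

- The third term is nonnegative and has mean at most $J/N^2$, by Lemma 2.

Also $\rho_0^2-\rho_t^2\le Jt/N^2$. Doob's $L^2$ inequality in (6.2) now yields

$$\mathbb EK_t\le2\rho_0\sqrt t/N+3Jt/N^2.$$

For $i\le N$, Lemma 1(iii) bounds the $i$th move by $\sqrt2(\widetilde D_i-D_i)\le(K_i-K_{i-1})/\rho_0$. Summation by parts gives

$$\mathbb E\sum_{1\le t\le N}\gamma^th(q_{y_t},q_{y_{t-1}})\le\frac{2\sqrt H}N+\frac{3H\sqrt J}{N^{3/2}}\le\frac{5\sqrt H}N,$$

because $N\ge HJ$. Lemma 5 completes the proof. ∎

### 6.2 Optimality

**Theorem 5.** Under Assumption 1:

(i) every rule has $\mathrm{Loss}_n\ge cH^2\sqrt J/n$;

(ii) every rule localized at $n$ has $\mathrm{Cor}_n\ge cH^2/n$.

*Proof.* (i) Take $y$ with $\tau(y)=\tau^\circ$, and any $Q\in\mathcal P_y$. Let $\ell=\lfloor\theta m\rfloor\ge\theta m/2$, where $\theta$ is a small absolute constant. Put $\kappa=\sqrt{\ell mJ}/n\le1/8$. We first show that

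$$\mathbb E_{\mathbb M_y}\min\{1,\sqrt\ell\,\mathrm{TV}(Q,\bar P_{y_m})\}\ge\kappa/128.\tag{6.3}$$

Draw $P\sim\mu_y$, and let $X,X'$ be conditionally independent multinomial$(m,P)$ vectors. By Chebyshev's inequality, each $p_j$ lies in $[1/(2J),3/(2J)]$ with probability at least $1/2$. For such $P$, the difference $Y=X_j-X_j'$ has conditional variance $w\ge m/(4J)\ge1$ and conditional fourth moment at most $w+3w^2$. Hölder's inequality gives $\mathbb E[|Y|\mid P]\ge\sqrt w/2$.

It follows that $\mathbb E\|X-X'\|_1\ge\sqrt{mJ}/8$. Cauchy–Schwarz gives $\mathbb E\|X-X'\|_1^2\le2mJ$. Hence

$$U=\frac{\sqrt\ell\,\|X-X'\|_1}{2(n_y+m)}$$

satisfies $\mathbb EU\ge\kappa/32$ and $\mathbb EU^2\le\kappa^2/2$. Using $\min\{1,U\}\ge U-U^2/4$, we get $\mathbb E\min\{1,U\}\ge\kappa/64$. The variable $U$ is $\sqrt\ell$ times the total variation distance between two copies of $\bar P_{y_m}$. The triangle inequality through $Q$ proves (6.3).

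For each first block $x\in\Xi^m$, let $I=\{j:q_j>\bar p_j(y_m)\}$. Lemma 3 with $b=1$ gives a function $F_x$ of the next $\ell$ disturbances such that

$$\mathbb E_QF_x-\mathbb E_{\bar P_{y_m}}F_x\ge\tfrac1{14}\min\{1,\sqrt\ell\,\mathrm{TV}(Q,\bar P_{y_m})\}.$$

This function depends only on membership in $I$, and these indicators form a two-color Pólya urn. By Lemma 2 with two symbols, replacing $\bar P_{y_m}^{\otimes\ell}$ by $\mathbb M_{y_m}$ changes its expectation by at most $\ell/n\le\sqrt\theta\,\kappa$.

Define $F=(1+F_x-\mathbb E_QF_x)/2$ on $\Xi^{m+\ell}$. Then $R_{\mathcal P_y}(F)\ge\mathbb E_QF=1/2$, whereas

$$\mathbb E_{\mathbb M_y}F\le\frac12-\frac\kappa2\Big(\frac1{1792}-\sqrt\theta\Big).$$

Fix $\sqrt\theta=1/4000$ and apply Lemma 4(i).

(ii) Put $\beta=m/(24000n)$, and suppose that $\mathrm{Cor}_n<H\beta/256$. Fix any $y$ with $n_y\ge n$. Proposition 2, with $k=m$, $B=1$ and small $\epsilon$, shows that $\mathbb E_P\min\{1,\Lambda_m\}\le\beta$ with posterior probability at least $1/2$. By Lemma 2, $h(P,\bar P_y)\le2\sqrt{J/n}$ with posterior probability at least $3/4$. Choose a $P$ with both properties.

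Then $\mathrm{TV}(P^{\otimes m},\bar P_y^{\otimes m})\le2\sqrt{mJ/n}\le1/10$. Markov's inequality gives

$$\bar P_y^{\otimes m}(\Lambda_m<10\beta)\ge4/5.$$

Suppose also that $0.9/J\le\bar p_1(y)\le1.2/J$. Under $\bar P_y^{\otimes m}$, the count $X_1$ of symbol $1$ has variance at least $0.36\,m/J$. Since $m/J\ge C_0$, the Berry–Esseen theorem shows that

$$X_1\ge m\bar p_1(y)+0.3\sqrt{m/J}$$

with probability at least $1/4$. Some block of $m$ observations therefore has both properties. Appending it gives $\delta_m(\mathcal P_{y_m},\mathcal P_y)<10\beta$, and raises $\bar p_1$ by at least $0.3\sqrt{m/J}/(n_y+m)$ and at most $m/n$.

Start at $\tau^\circ$ and append such blocks until $\bar p_1$ has risen by $3\eta$. Throughout, $\bar p_1\le1.1/J+3\eta+m/n\le1.2/J$. At most $\lceil n/m\rceil$ blocks are needed, because during that many blocks the sample size stays below $2.2n$, and $0.3/(2.2\sqrt{mJ})\ge3\eta$.

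Lemma 4(iii) and the triangle inequality now give

$$1/600\le10\beta\lceil n/m\rceil\le1/1200,$$

a contradiction. ∎

## 7 Concluding remarks

The horizon-free guarantee of [13] applies to a policy that is kept fixed. For the executed policy a horizon-dependent correction is necessary, and Theorems 1 and 2 identify its order for the box. Under Assumption 1, no localized function of the posterior reduces that order. Letting the center lag behind the posterior mean reduces it to $H^2/n$, which is optimal and does not depend on $J$.

The lower bounds are worst-case statements. The problems depend on the rule and have exponentially many states in $H$. They are not claimed to lie in the convex, affine class used for computation in [13]. Theorem 1 applies to every data set meeting its hypotheses, while Theorems 3 and 5 establish the existence of an unfavorable data set. We have not optimized the constants or the dependence on $\alpha$, and the optimal orders for $J>H$ are not determined here.
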